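\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{mathrsfs,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mU}{\mathbb{U}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\cN}{\mathcal{N}}
\allowdisplaybreaks

\begin{document}

\title[Filter convergence uniformly over monotone sensors]{Convergence of Nonlinear Filterings for Scalar Slow Signals, Uniformly over Monotone Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether the homogenized filter of a slow-fast system with L\'evy noises is accurate for all sensors at once. Suppose that the slow component is scalar, has no jumps and has bounded Lipschitz, uniformly elliptic coefficients, that the fast jump diffusion is dissipative, and that the drift and the jump intensity of the observation are monotone functions of the slow component alone. Firstly, we prove that on a bounded time interval the expected bounded Lipschitz distance between the optimal and the homogenized filter is at most $C\e^{1/42}$, where $C$ does not depend on the sensor. Secondly, for an example of Qiao, in which an asymptotically Brownian signal is seen through $\arctan$, we obtain convergence in expected total variation uniformly over all times. Finally, we show that the first result can fail if the sensor is not monotone or sees the fast component, or if the slow component is two-dimensional or has jumps.
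\end{abstract}

\maketitle

\section{Introduction}

Let $T>0$, and let $(\Omega,\sF,\{\sF_t\},\mP)$ be a filtered probability space satisfying the usual conditions. It carries a real Brownian motion $V$, an $m$-dimensional Brownian motion $W$ and a Poisson random measure $N^\e$ with intensity $\e^{-1}\dif t\,\nu_2(\dif u)$, all independent. On $\mR\times\mR^m$ we study the system
\begin{equation}\label{sys}
\left\{\begin{aligned}
\dif X^\e_t&=b_1(X^\e_t,Z^\e_t)\dif t+\sigma_1(X^\e_t,Z^\e_t)\dif V_t,\\
\dif Z^\e_t&=\frac1\e b_2(X^\e_t,Z^\e_t)\dif t+\frac1{\sqrt\e}\sigma_2(X^\e_t,Z^\e_t)\dif W_t+\int f_2(X^\e_{t-},Z^\e_{t-},u)\tilde N^\e(\dif t,\dif u),
\end{aligned}\right.
\end{equation}
started from $(x_0,z_0)$. This is the system of Qiao \cite{q} with a scalar slow component which does not jump.

The observation is the pair
\begin{equation}\label{obs}
\bar B_t=B_t+\int_0^th(s,X^\e_s)\dif s,\qquad N_\lambda(\dif t,\dif u).
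\end{equation}
Given the signal, $B$ is a $d$-dimensional Brownian motion and $N_\lambda$ is an independent Poisson random measure with intensity $\lambda(t,X^\e_t,u)\dif t\,\nu_3(\dif u)$. This pair is what enters the likelihood in \cite{q}. It is equivalent to the It\^o-L\'evy observation there when marks can be read from jump sizes and the compensator is absorbed into $h$. We call $(h,\lambda,\nu_3)$ the \emph{sensor}. The optimal filter $\pi^\e_t$ is the conditional law of $X^\e_t$. The homogenized filter $\pi^0_t$ processes the same data as if the signal were the averaged diffusion.

For a fixed sensor, the comparison of these filters has a long history; see Kushner \cite{kus} and Park-Sowers-Namachchivaya \cite{psn}. Imkeller-Namachchivaya-Perkowski-Yeong \cite{inpy} obtained the rate $\sqrt\e$ for diffusions, and Beeson-Namachchivaya-Perkowski \cite{bnp} obtained rates with correlated noises. Qiao \cite{q,q2} treated observations with jumps, and Zhang-Zhou \cite{zz} recently treated realized variances. These results concern bounded time intervals and rely on bounds for the likelihood, which deteriorate as the sensor becomes more informative. Kleptsina-Liptser-Serebrovski \cite{kls} worked instead with convergence of laws in total variation. That route is closed when $\sigma_1$ depends on $z$, because the quadratic variation then distinguishes $X^\e$ from its limit.

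Can $\e$ be chosen before the sensor? The example in \cite[Section 6]{q} leads to this question. There the averaged signal is a Brownian motion and $h=\arctan$. The time-uniform filter estimates known to us use either mixing of the signal or a uniformly invertible sensor (see e.g. \cite{bk,cvh,dg}), and this example has neither. Rescaling $[0,t]$ to $[0,1]$ turns $h$ into $\sqrt t\arctan(\sqrt t\,x)$. Its amplitude and slope blow up, but it stays monotone.

We prove that monotonicity is enough. If $b_1,\sigma_1$ are bounded and Lipschitz, $\sigma_1$ is bounded away from zero and the fast equation is dissipative, then, for a bounded Lipschitz metric $\sd$,
\begin{equation}\label{main}
\sup_{\text{monotone sensors}}\ \sup_{t\le T}\ \mE\,\sd(\pi^\e_t,\pi^0_t)\le C\e^{1/42}
\end{equation}
(Theorem \ref{slowfast}). So the observation noise may vanish, and the jump activity may grow, arbitrarily fast as $\e\to0$. The estimate comes from a theorem on general continuous scalar signals (Theorem \ref{abstract}), whose hypothesis is also necessary for tight sequences (Proposition \ref{converse}). For the $\arctan$ example we deduce convergence in expected total variation, uniformly over $t\ge0$ (Theorem \ref{example}).

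There are counterexamples to \eqref{main} with a nonmonotone sensor, with a sensor of the fast variable, with two slow variables, and with slow jumps (Propositions \ref{three} and \ref{jumps}). In the last one a time-dependent monotone sensor makes the homogenized filter believe in a jump which did not occur. Our exponents are not optimized. For a fixed smooth sensor on a bounded interval, the rate in \cite{inpy} is better.

Let us describe our method. One-dimensional diffusions are totally positive \cite{km}, so their filters are monotone in the data. This mechanism is classical \cite{kar,whi,lov}, and Krishnamurthy-Rojas \cite{kr} used it to bound filters of finite chains from both sides. It controls $\pi^0$, but not $\pi^\e$, since we have no total positivity for \eqref{sys}. For $\pi^\e$ we reveal the position of the signal wherever the sensor is very informative. After the last such time the sensor is too weak to separate $X^\e$ from a nearby diffusion path. The revealed data can in turn be imitated from the actual observation, up to a small shift of the signal. We do not use the Zakai equation or any bound on the likelihood.

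Section \ref{pre} collects notation and tools. Section \ref{conv} couples the slow component with the averaged diffusion. The filters are defined in Section \ref{fil} and compared in Section \ref{confil}. Section \ref{exam} contains the examples, and Section \ref{con} lists some remaining questions.

Constants $C$ may change from line to line. They never depend on $\e$, $\delta$ or the sensor.

\section{Preliminary}\label{pre}

We write $\sL$ for a law and $\cN$ for a standard normal variable.

(i) For probability measures set $\|\mu-\mu'\|=\sup_A|\mu(A)-\mu'(A)|$ and
$$
\sd(\mu,\mu')=\sup\{|\mu\psi-\mu'\psi|:\ 0\le\psi\le1,\ \mathrm{Lip}(\psi)\le1\}.
$$
Thus $\sd$ is the Wasserstein distance for the cost $|x-x'|\wedge1$.

(ii) On $\mR$, let $\le_{st}$ denote the stochastic order and $\mathsf m(\mu)$ the mean of $\mu$. Comparing distribution functions gives
\begin{equation}\label{sandwich}
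\mu^-\le_{st}\mu,\mu'\le_{st}\mu^+\quad\Longrightarrow\quad \sd(\mu,\mu')\le \mathsf m(\mu^+)-\mathsf m(\mu^-).
\end{equation}
A function $g$ is TP$_2$ if $g(x,y)g(x',y')\ge g(x,y')g(x',y)$ for $x\le x'$ and $y\le y'$.

(iii) Let $\zeta_k\to\zeta$ in probability in a Polish space, and let $f$ be bounded and measurable. Then $\mE[f(\zeta)|\zeta_k]\to f(\zeta)$ in $L^2$, as one sees by approximating $f$ with continuous functions.

(iv) Let $b,\sigma$ be bounded Lipschitz functions with $\inf\sigma>0$. By \emph{the diffusion} we mean the solution $\xi^x$ of
$$
\dif\xi_t=b(\xi_t)\dif t+\sigma(\xi_t)\dif V_t,\qquad \xi_0=x.
$$
The following standard facts hold on $[0,T]$, uniformly in $x$.
\begin{itemize}
\item[(D1)] The transition density $p_t(x,y)$ is continuous, positive and at most $Ct^{-1/2}$ \cite{fri}. It is TP$_2$ \cite{km}.
\item[(D2)] $\mP(\sup_t|\xi^x_t-x|>a)\le Ce^{-a^2/C}$, and for $0<\kappa\le1$,
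$$\mP\Big(\sup_{|u-v|\le\kappa}|\xi^x_u-\xi^x_v|>a\Big)\le C\kappa^{-1}e^{-a^2/(C\kappa)}.$$
\item[(D3)] $\xi^{x'}_t-\xi^x_t=(x'-x)\mathcal E_t$, where $\mathcal E$ is a stochastic exponential with bounded coefficients. Hence $\mE\mathcal E_t\le C$ and $\mE\sup_t\mathcal E_t^{-6}\le C$.
\end{itemize}

The next notion is in the spirit of the extended weak convergence of Aldous \cite{ald}.

\begin{definition}\label{close}
A continuous real process $X$ with $X_0=x_0$ is \emph{$\delta$-close} to the diffusion on $[0,T]$ if, for each $s\in[0,T]$, an extension of the probability space carries a continuous process $w$ such that:
\begin{itemize}
\item[(a)] $w=X$ on $[0,s]$;
\item[(b)] given $X|_{[0,s]}$, the process $w|_{[s,T]}$ is the diffusion started from $X_s$;
\item[(c)] $\mP(\sup_{[0,T]}|X-w|>\delta)\le\delta$.
\end{itemize}
\end{definition}

Finitely many such processes can be put on one space, by making them conditionally independent given $X$.

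\begin{definition}
A \emph{monotone channel} is a positive Borel TP$_2$ function $g$ on $\mR\times E$, with $E\subset\mR$ closed, such that each $g(\cdot,y)$ is bounded and each $g(x,\cdot)$ is a probability density for a fixed measure $\dif y$ on $E$. We set
$$\beta(x,x')=-\log\int\sqrt{g(x,y)g(x',y)}\,\dif y .$$
\end{definition}

Gaussian laws with fixed variance and Poisson laws are examples, if their mean is monotone in $x$. (Replace $y$ by $-y$ when it decreases.) The laws $g(x,\cdot)$ increase stochastically. So their quantile function $F(x,u)$ is nondecreasing in $x$, and $F(x,U)$ has density $g(x,\cdot)$ for a uniform variable $U$.

\begin{lemma}\label{channel}
Let $g,g_1,\dots,g_p$ be monotone channels and $a\le a'$.

{\rm(i)} If $a\le x,x'\le a'$, then $\beta(x,x')\le\beta(a,a')$. Moreover, for $\delta>0$,
$$
\int_a^{a'}\beta(x-\delta,x+\delta)\dif x\le2\delta\,\beta(a-\delta,a'+\delta).
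$$

{\rm(ii)} $\|\bigotimes_jg_j(x_j,\cdot)-\bigotimes_jg_j(x_j',\cdot)\|^2\le2\sum_j\beta_j(x_j,x_j')$.

{\rm(iii)} Let the $Y_j$ be independent with densities $g_j(x_j,\cdot)$. Let $\Phi$ be the indicator of $\{\prod_jg_j(a',Y_j)/g_j(a,Y_j)>1\}$, and put $K=\sum_j\beta_j(a,a')$. Then $\mP(\Phi=1)\le e^{-K}$ if all $x_j\le a$, and $\mP(\Phi=0)\le e^{-K}$ if all $x_j\ge a'$.
\end{lemma}

\begin{proof}
Let $x\le x'\le x''$. The functions $(g(x,y)/g(x',y))^{1/2}$ and $(g(x'',y)/g(x',y))^{1/2}$ are monotone in $y$ in opposite directions. So their covariance under $g(x',\cdot)$ is nonpositive, which says that
$$
\beta(x,x'')\ge\beta(x,x')+\beta(x',x'').
$$
Since $\beta\ge0$, this gives the first part of (i). For the second, sum over the points of $v+2\delta\mathbb Z$ in $[a,a']$ and integrate over $v\in[0,2\delta)$. Assertion (ii) is the usual bound of total variation by the Hellinger affinity. In (iii), $\Phi$ is nondecreasing in each $Y_j$, so we may take all $x_j=a$, respectively all $x_j=a'$. Then we apply Markov's inequality to the square root of the likelihood ratio, respectively of its inverse.
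\end{proof}

\section{Convergence of the system (\ref{sys})}\label{conv}

\subsection{The slow-fast equation}
We make two assumptions.

\medskip\noindent{\bf Assumption 1.} $b_1,\sigma_1$ are bounded and Lipschitz, and $\inf\sigma_1>0$.

\medskip\noindent{\bf Assumption 2.} $b_2$ is continuous with at most linear growth. The maps $\sigma_2$ and $(x,z)\mapsto f_2(x,z,\cdot)\in L^2(\nu_2)$ are Lipschitz. For some $M>0$,
\begin{multline*}
2\langle z-z',b_2(x,z)-b_2(x',z')\rangle+\|\sigma_2(x,z)-\sigma_2(x',z')\|_{HS}^2\\
+\int|f_2(x,z,u)-f_2(x',z',u)|^2\nu_2(\dif u)\le-M|z-z'|^2+C|x-x'|^2.
\end{multline*}

Both follow from Assumptions 1--3 of \cite{q}. Under them \eqref{sys} has a unique strong solution \cite{gk}, which we consider for all $t\ge0$. The It\^o formula shows that $\mE|Z^\e_t|^2$ is bounded on bounded intervals, uniformly in $\e$.

\subsection{The fast equation}
Let $Z^{x,z}$ solve the fast equation with $\e=1$, frozen slow variable $x$ and initial value $z$. By the It\^o formula,
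$$
\mE|Z^{x,z}_u-Z^{x',z'}_u|^2\le e^{-Mu}|z-z'|^2+C|x-x'|^2,\qquad \mE|Z^{x,z}_u|^2\le C(1+|x|^2+|z|^2).
$$
Hence there is a unique invariant law $\bar p(x,\cdot)$. For bounded Lipschitz $\varphi$, the average $\bar\varphi(x)=\int\varphi(x,z)\bar p(x,\dif z)$ is bounded and Lipschitz, and
\begin{equation}\label{mix}
|\mE\varphi(x,Z^{x,z}_u)-\bar\varphi(x)|\le Ce^{-Mu/2}(1+|x|+|z|).
\end{equation}
The next lemma follows Khasminskii's freezing method \cite{kha}. Put $\theta=M^{-1}\e\log(1/\e)$, with $\e\le1/2$.

\begin{lemma}\label{avg}
If $\varphi$ is bounded and Lipschitz and $\bar\varphi=0$, then for every fixed $T'$,
$$\mE\sup_{t\le T'}\Big|\int_0^t\varphi(X^\e_u,Z^\e_u)\dif u\Big|^2\le C\theta.$$
\end{lemma}

\begin{proof}
Let $D_k$ be the integral over $[k\theta,(k+1)\theta]$, so that $|D_k|\le C\theta$. For $k\ge1$, restart the fast equation at time $(k-1)\theta$, with the same noises and with the slow variable frozen. Call the solution $\hat Z$. Up to time $(k+1)\theta$ the slow variable moves by $O(\theta)$ in mean square. So Assumption 2 gives $\mE|Z^\e_u-\hat Z_u|^2\le C\theta$ on this interval. Together with \eqref{mix}, this yields
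$$\mE\big|\mE[D_k|\sF_{(k-1)\theta}]\big|^2\le C\theta^2(\theta+\e)\le C\theta^3.$$
The $O(1/\theta)$ conditional expectations therefore contribute at most $C\theta$. For $k$ of fixed parity, the variables $D_k-\mE[D_k|\sF_{(k-1)\theta}]$ are martingale differences. By Doob's inequality they also contribute at most $C\theta$.
\end{proof}

\subsection{The averaged equation}
Let $X^0$ be the diffusion started from $x_0$ with $b=\bar b_1$ and $\sigma=(\overline{\sigma_1^2})^{1/2}$.

\begin{theorem}\label{coupling}
Under Assumptions 1 and 2, $X^\e$ is $C\e^{1/6}$-close to this diffusion on $[0,T]$.
\end{theorem}

\begin{proof}
Fix $s$. For $u\ge s$ define
$$a(u)=s+\int_s^u\frac{\sigma_1^2(X^\e_v,Z^\e_v)}{\sigma^2(X^\e_v)}\dif v.$$
Its derivative lies in $[1/C,C]$. The process $\tilde V_v=\int_s^{a^{-1}(v)}(\sigma_1/\sigma)\dif V$ is a Brownian motion independent of $\sF_s$. The process $\tilde X_v=X^\e_{a^{-1}(v)}$ satisfies
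$$
\tilde X_v=X^\e_s+\int_s^vb(\tilde X_u)\dif u+\int_s^v\sigma(\tilde X_u)\dif\tilde V_u+\int_s^{a^{-1}(v)}\Big(b_1-\frac{b\sigma_1^2}{\sigma^2}\Big)(X^\e_u,Z^\e_u)\dif u.
$$
Let $w$ solve the same equation without the last term, and put $w=X^\e$ before $s$. The functions $b_1-b\sigma_1^2/\sigma^2$ and $\sigma_1^2/\sigma^2-1$ have average zero. So Lemma \ref{avg} and Gronwall's inequality give
$$
\mE\sup_{s\le v\le CT}|\tilde X_v-w_v|^2+\mE\sup_{s\le u\le T}|a(u)-u|^2\le C\theta.
$$
Now $|X^\e_u-w_u|\le|\tilde X_{a(u)}-w_{a(u)}|+|w_{a(u)}-w_u|$. By Chebyshev's inequality and (D2) with $\kappa=\e^{2/5}$,
$$
\mP\Big(\sup_{[0,T]}|X^\e-w|>\e^{1/6}\Big)\le C\theta\e^{-1/3}+C\theta\e^{-4/5}+C\e^{-2/5}\exp(-\e^{-1/15}/C)\le C\e^{1/6}.\qedhere
$$
\end{proof}

\section{Nonlinear filtering problems}\label{fil}

\begin{definition}\label{sensor}
A \emph{monotone sensor} is of one of the following two types.

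{\rm(a) Continuous type.} The observation is \eqref{obs}, where $\nu_3$ is $\sigma$-finite on a countably generated space $\mU$. The functions $h,\lambda$ are measurable, $h$ is bounded, and
$$0<\hat l\le\hat L(u)\le\lambda(t,x,u)\le1,\qquad\int(1-\hat L)^2\dif\nu_3<\infty,$$
for some constant $\hat l$ and function $\hat L$. Every $h^i(t,\cdot)$ and every $\lambda(t,\cdot,u)$ is continuous and monotone. The direction may depend on $i,t,u$.

{\rm(b) Discrete type.} There are finitely many times $s_j\in(0,T]$, not necessarily distinct, and monotone channels $g_j$. When the signal path is $w$, one observes $Y[w]=(F_j(w_{s_j},U_j))_j$. The $U_j$ are independent uniform variables, independent of all signals.
\end{definition}

The bounds in (a) correspond to Assumption 4 of \cite{q}. They only serve to define the filters, and enter none of our constants.

In case (a), let $\tilde\mP$ be a measure under which $\bar B$ is a Brownian motion and $N_\lambda$ is an independent Poisson measure with intensity $\dif t\,\nu_3(\dif u)$. The likelihood $\Lambda_t(w)>0$ of a path $w$ is the stochastic exponential of
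$$
\int_0^t h(s,w_s)\cdot\dif\bar B_s+\int_0^t\!\!\int_{\mU}(\lambda(s,w_s,u)-1)\big(N_\lambda(\dif s,\dif u)-\dif s\,\nu_3(\dif u)\big).
$$
In case (b), $\Lambda_t(w)=\prod_{s_j\le t}g_j(w_{s_j},Y_j)$. For a law $Q$ on path space put
$$
\rho^Q_t(\psi)=\int\psi(w_t)\Lambda_t(w)Q(\dif w),\qquad\pi^Q_t=\rho^Q_t/\rho^Q_t(1).
$$
Suppose that the data are produced by a signal $X$. By the Kallianpur-Striebel formula, $\pi_t:=\pi_t^{\sL(X)}$ is the conditional law of $X_t$. We write $\pi^0_t$ for $\pi^Q_t$, computed from the same data, when $Q$ is the law of the diffusion started from $x_0$. For $X=X^\e$ these are the filters $\pi^\e_t$ and $\pi^0_t$ of the introduction.

\begin{lemma}\label{reduce}
Let $X$ be continuous. A bound on $\mE\,\sd(\pi_t,\pi^0_t)$ which holds for all monotone sensors of discrete type holds for all those of continuous type.
\end{lemma}

\begin{proof}
Let $\phi(w)$ be the pair of integrands above, as an element of $L^2(\dif s)^d\oplus L^2(\dif s\,\nu_3)$. Its norm is bounded in $w$, and
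\begin{equation}\label{exp}
\tilde\mE[\Lambda_t(w)\Lambda_t(w')]=\exp\langle\phi(w),\phi(w')\rangle .
\end{equation}
For each $k$ choose finitely many disjoint sets $A\subset(0,t]\times\mU$ of finite positive measure. We require that $A$ lie over one dyadic subinterval of $(0,t]$ of order $k$, with right endpoint $s_A$, and that $\lambda$ have one direction of monotonicity on $A$. We also require that the orthogonal projections onto the span of the $1_A$ converge strongly to the identity.

On $A$, replace $\lambda(s,w_s,u)$ by the average of $\lambda(\cdot,w_{s_A},\cdot)$ over $A$. Elsewhere replace it by $1$. Treat each $h^i$ likewise, with subsets of $(0,t]$. The new likelihood $\Lambda^k_t$ is, up to a factor independent of $w$, that of a discrete monotone sensor with outputs $\pm N_\lambda(A)$ and $\pm\int_A\dif\bar B^i$.

For continuous $w$, the new integrands converge to $\phi(w)$ in $L^2$, with uniformly bounded norms. Identity \eqref{exp} holds for any two such integrands, so $\Lambda^k_t(w)\to\Lambda_t(w)$ in $L^2(\tilde\mP)$, boundedly in $w$. Along a subsequence, both unnormalized filters thus converge $\tilde\mP$-a.s. in total variation. Since
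$$\mE\,\sd(\pi_t,\pi^0_t)=\tilde\mE\big[\rho_t^{\sL(X)}(1)\,\sd(\pi_t,\pi^0_t)\big],$$
Fatou's lemma concludes the proof.
\end{proof}

\section{Convergence of nonlinear filterings}\label{confil}

Fix $t\le T$ and a discrete monotone sensor, and discard the channels after $t$. Let $t_i=it/n$. For $1\le i\le n$, let $\mathcal P_i$ be a partition of $\mR$ into singletons and finitely many nondegenerate intervals, ordered from left to right. Let $G_i(x)$ be the element containing $x$, and put $G[w]=(G_i(w_{t_i}))_{i\le n}$.

For an initial point $x$, outputs $y=(y_j)$ and elements $\gamma=(\gamma_i)$, define a probability measure $\Pi(x,y,\gamma)$ recursively. Start from the unit mass at $x$ and propagate it with the transition density. At time $s_j$, multiply by $g_j(\cdot,y_j)$ and normalize. At time $t_i$, after any channels at that time, condition on $\gamma_i$. For a singleton, this means restarting from that point. By (D1) the recursion is defined for all arguments. By Bayes' formula,
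\begin{equation}\label{bayes}
\Pi(x,Y[\xi^x],G[\xi^x])=\sL\big(\xi^x_t\,\big|\,Y[\xi^x],G[\xi^x]\big).
\end{equation}
When every $\mathcal P_i$ is $\{\mR\}$ we write $\Pi(x,y)$. Thus $\pi^0_t=\Pi(x_0,Y[X])$.

\begin{lemma}\label{mono}
$\Pi(x,y,\gamma)$ is nondecreasing for $\le_{st}$ in $x$, in every $y_j$ and in every $\gamma_i$.
\end{lemma}

\begin{proof}
Write $\mu\preceq\mu'$ if they have densities with $f(v)f'(v')\ge f(v')f'(v)$ for $v<v'$. This likelihood ratio order implies $\le_{st}$, and it holds for ordered unit masses. A TP$_2$ kernel preserves it, by the basic composition formula \cite{kar}. So does multiplication by $g_j(\cdot,y_j)$ and $g_j(\cdot,y'_j)$ with $y_j\le y'_j$, and so does conditioning both measures on one element of $\mathcal P_i$. Conditioning on $\gamma_i<\gamma_i'$ gives measures carried by ordered disjoint sets, for which $\preceq$ holds trivially.
\end{proof}

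We come to the main result.

\begin{theorem}\label{abstract}
Let $b,\sigma$ be bounded and Lipschitz with $\inf\sigma>0$, and let $X$ be $\delta$-close to the diffusion on $[0,T]$. Then for every monotone sensor and every $t\le T$,
$$\mE\,\sd(\pi_t,\pi^0_t)\le C\delta^{1/7},$$
where $C$ depends only on $T$, $b$ and $\sigma$.
\end{theorem}

\begin{proof}
By Lemma \ref{reduce} we may take the sensor to be discrete. We may also assume that $t>0$, that $\delta$ is small, and that $x_0=0$. Set
$$
L=\log(1/\delta),\qquad r=\delta^{1/6},\qquad\eta=\delta^{1/7},\qquad n=\lceil tL^2/r^2\rceil .
$$
Then $t/n\le r^2/L^2$, and $t/n\ge r^2/(2L^2)$ if $n\ge2$. Consequently
\begin{equation}\label{count}
n+\sum_{i=1}^{n-1}t_i^{-1/2}\le CL^2/r^2 .
\end{equation}

{\bf Step 1.} We choose the partitions and a good event.

Consider the cells $I_k=[kr,(k+1)r)$ with $|k|\le L/r+1$. For $2\le i\le n$, call $I_k$ \emph{resolved at $i$} if
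$$
\sum_{j:\,t_{i-1}<s_j\le t_i}\beta_j\big((k-2)r,(k+3)r\big)\ge L^2 .
$$
Let $\mathcal P_i$ consist of the single points of the resolved cells and the components of the rest of $\mR$. Let $\mathcal P_1$ consist of all singletons.

For $0\le i\le n$, let $w^i$ be given by Definition \ref{close} with $s=t_i$. Put $\xi=w^0$. Let $\Omega_0$ be the event that:
\begin{itemize}
\item $\sup|X-w^i|\le\delta$ for all $i$;
\item $\sup|\xi|\le L$, and $\xi$ oscillates by at most $r/2$ on each $[t_{i-1},t_i]$;
\item $\mathrm{dist}(\xi_{t_i},r\mathbb Z)>2\delta$ for $2\le i\le n$.
\end{itemize}
By (D1), (D2) and \eqref{count}, we have $\mP(\Omega_0^c)\le CL^3\delta/r^3$. Hence
\begin{equation}\label{bad}
n\,\mP(\Omega_0^c)\le CL^5\delta^{1/6}\le C\eta .
\end{equation}

{\bf Step 2.} We construct two bounding filters.

Since $\sigma>0$, the path $\xi$ determines its driving Brownian motion. Let $\xi^\pm$ be the diffusions started from $\pm\eta$ with this same Brownian motion. By (D3), the event
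$$\Omega_1=\Omega_0\cap\{\xi^-+6r\le\xi\le\xi^+-6r\text{ on }[0,t]\}$$
satisfies $\mP(\Omega_1^c)\le C\eta+C(r/\eta)^6\le C\eta$. Using the same $U_j$ for all paths, put
$$\Pi^\pm=\Pi(\pm\eta,Y[\xi^\pm],G[\xi^\pm]).$$
Lemma \ref{mono} gives $\Pi^-\le_{st}\Pi^+$. By \eqref{bayes} and (D3),
$$
\mE[\mathsf m(\Pi^+)-\mathsf m(\Pi^-)]=\mE[\xi^+_t-\xi^-_t]\le C\eta .
$$
So, by \eqref{sandwich}, a random measure which lies between $\Pi^-$ and $\Pi^+$ outside an event of probability $C\eta$ is within $C\eta$ of $\Pi^+$ in expected distance. On $\Omega_1$ both $X$ and $\xi$ lie between $\xi^-$ and $\xi^+$. Therefore
\begin{equation}\label{s2}
\mE\,\sd\big(\Pi(0,Y[v],G[v]),\Pi^+\big)\le C\eta,\qquad v\in\{X,\xi\}.
\end{equation}
The same argument with trivial partitions gives
\begin{equation}\label{s2b}
\mE\,\sd\big(\pi^0_t,\Pi(0,Y[\xi])\big)\le C\eta .
\end{equation}

{\bf Step 3.} We imitate $G$ from the actual outputs.

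For $I_k$ resolved at $i$, let $\Phi_{ik}(y)$ be the test of Lemma \ref{channel}(iii) based on the channels in $(t_{i-1},t_i]$, with $a=(k-2)r$ and $a'=(k+3)r$. Put
$$\hat x_i(y)=\max\{(k+1)r:\ I_k\text{ is resolved at }i,\ \Phi_{ik}(y)=1\},\qquad\max\emptyset=-\infty.$$
Let $\hat\gamma_i(y)=G_i(\hat x_i(y))$ for $i\ge2$, where $G_i(-\infty)$ is the leftmost element of $\mathcal P_i$. Let $\hat\gamma_1=\{0\}$, and define $\hat\Pi(y)=\Pi(0,y,\hat\gamma(y))$.

Take $v\in\{X,\xi\}$ and $y=Y[v]$. Outside an event of probability $Cn(L/r)e^{-L^2}\le C\eta$, all tests are correct. That is, $\Phi_{ik}=0$ whenever $v\le(k-2)r$ throughout the block, and $\Phi_{ik}=1$ whenever $v\ge(k+3)r$ throughout the block. Suppose that this holds and that $\Omega_1$ occurs. Then $v$ oscillates by at most $r$ on each block, and $\xi^-+5r\le v\le\xi^+-5r$. We claim that
\begin{equation}\label{imit}
G_i(\xi^-_{t_i})\le\hat\gamma_i(y)\le G_i(\xi^+_{t_i})\qquad\text{for all }i.
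\end{equation}

For $i=1$ this follows from $|\xi_{t_1}|\le r/2$. Let $i\ge2$. If $\Phi_{ik}=1$, then $v_{t_i}>(k-3)r$, so $(k+1)r\le\xi^+_{t_i}$. This proves the upper bound. Every resolved cell with $kr\le\xi^-_{t_i}$ has $v\ge(k+4)r$ on the block, and hence $(k+1)r\le\hat x_i$. So if $\hat x_i<\xi^-_{t_i}$, no resolved cell meets $[\hat x_i,\xi^-_{t_i}]$, and $\hat\gamma_i=G_i(\xi^-_{t_i})$. This proves the lower bound.

By \eqref{imit}, Lemma \ref{mono} and Step 2,
\begin{equation}\label{s3}
\mE\,\sd\big(\hat\Pi(Y[v]),\Pi^+\big)\le C\eta,\qquad v\in\{X,\xi\}.
\end{equation}

{\bf Step 4.} We treat the enlarged observation of $X$.

Write $D[v]=(Y[v],G[v])$ and $\pi^*=\sL(X_t\,|\,D[X])$. We prove that
\begin{equation}\label{s4}
\mE\,\sd\big(\pi^*,\Pi(0,D[X])\big)\le C\eta .
\end{equation}
From a countable dense family, choose measurably for each value $D$ of the data a function $\psi_D$ which attains this distance up to $\eta$. Here $0\le\psi_D\le1$ and $\mathrm{Lip}(\psi_D)\le1$, and we fix the sign by passing to $1-\psi_D$ if necessary. Put
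$$\Psi(x,D)=\psi_D(x)-\Pi(0,D)\psi_D.$$
It suffices to bound $\mE\Psi(X_t,D[X])$.

Let $\tau[v]\ge1$ be the last $i$ for which $G_i(v_{t_i})$ is a singleton. It is a function of $D[v]$. On $\{\tau[w^i]=i\}$ the data contain $w^i_{t_i}$. Given its past and the earlier $U_j$, the process $w^i$ continues from there as the diffusion. So on this event $\sL(w^i_t\,|\,D[w^i])=\Pi(0,D[w^i])$. It follows that
$$
\mE\Psi(X_t,D[X])=\sum_{i=1}^n\mE\Big[\Psi(X_t,D[X])1_{\{\tau[X]=i\}}-\Psi(w^i_t,D[w^i])1_{\{\tau[w^i]=i\}}\Big],
$$
because each subtracted term has mean zero. By \eqref{bad}, the event $\Omega_0^c$ contributes at most $C\eta$ to this sum.

On $\Omega_0$, the paths $X$ and $w^i$ stay within $2\delta$ of $\xi$. So at each time $t_l$ with $l\ge2$ all three lie in the same cell. Since $w^i=X$ up to $t_i$, the conditions $\tau[X]=i$ and $\tau[w^i]=i$ are equivalent on $\Omega_0$. When they hold, $G[X]=G[w^i]$, and for every $l>i$ the cell containing $\xi_{t_l}$ is unresolved at $l$. Lemma \ref{channel}(i) then gives $\sum_j\beta_j(X_{s_j},w^i_{s_j})\le S$, where
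$$
S=\sum_{l=2}^n\ \sum_{I_k\text{ unresolved at }l}\ \sum_{t_{l-1}<s_j\le t_l}\beta_j(\xi_{s_j}-2\delta,\xi_{s_j}+2\delta)\,1_{\{(k-1)r\le\xi_{s_j}\le(k+2)r\}} .
$$
Now condition on all the paths and use Lemma \ref{channel}(ii). On $\Omega_0$ the $i$-th summand has conditional mean at most $(\delta+2\sqrt{2S})1_{\{\tau[X]=i\}}$. These events are disjoint, so $\Omega_0$ contributes at most $\delta+2\sqrt{2\mE S}$.

For $s_j>t_{l-1}$, the density of $\xi_{s_j}$ is at most $Ct_{l-1}^{-1/2}$. The integral bound in Lemma \ref{channel}(i), the definition of an unresolved cell and \eqref{count} yield
$$
\mE S\le\sum_{l=2}^nCt_{l-1}^{-1/2}\cdot\frac Lr\cdot4\delta L^2\le\frac{CL^5\delta}{r^3}=CL^5\delta^{1/2}.
$$
Hence $\sqrt{\mE S}\le C\eta$, and \eqref{s4} follows.

{\bf Step 5.} We remove the extra information.

By \eqref{s2}, \eqref{s3} and \eqref{s4}, we have $\mE\,\sd(\pi^*,\hat\Pi(Y[X]))\le C\eta$. The measure $\hat\Pi(Y[X])$ depends only on $Y[X]$, while $\pi_t=\mE[\pi^*\,|\,Y[X]]$. As $\sd$ is convex, Jensen's inequality gives $\mE\,\sd(\pi_t,\hat\Pi(Y[X]))\le C\eta$. With \eqref{s3} we obtain
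$$\mE\,\sd(\pi_t,\Pi^+)\le C\eta.$$
The same argument applies to $\xi$, with \eqref{bayes} in place of \eqref{s4}. It gives $\mE\,\sd(\Pi(0,Y[\xi]),\Pi^+)\le C\eta$. These two bounds and \eqref{s2b} prove the theorem.
\end{proof}

Theorems \ref{coupling} and \ref{abstract} together answer our question.

\begin{theorem}\label{slowfast}
Let $(X^\e,Z^\e)$ solve \eqref{sys} under Assumptions 1 and 2. There is a constant $C$ such that
$$\mE\,\sd(\pi^\e_t,\pi^0_t)\le C\e^{1/42}$$
for all $\e\in(0,1]$, all $t\le T$ and all monotone sensors.
\end{theorem}

The hypothesis of Theorem \ref{abstract} is of the right kind.

\begin{proposition}\label{converse}
Let $X^k$ be continuous processes started from $x_0$, tight in $C([0,T])$. Let $e_k$ be the supremum of $\mE\,\sd(\pi_t,\pi^0_t)$ for the signal $X^k$, over $t\le T$ and all monotone sensors. Then $e_k\to0$ if and only if $X^k$ is $\delta_k$-close to the diffusion for some $\delta_k\to0$.
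\end{proposition}

\begin{proof}
Sufficiency is Theorem \ref{abstract}. For necessity, write $X=X^k$ and fix $0<s\le t$. Observe $X$ at times $s_1<\dots<s_p=s$ in Gaussian noise whose variance tends to zero. By (iii) of Section \ref{pre}, $\pi_t$ tends to $\sL(X_t|X_{s_1},\dots,X_{s_p})$. The diffusion has bounded, continuous and positive finite-dimensional densities, so $\pi^0_t$ tends to $p_{t-s}(X_s,\cdot)$. Letting the times become dense, we get by martingale convergence
$$
\mE\,\sd\big(\sL(X_t\,|\,X|_{[0,s]}),\,p_{t-s}(X_s,\cdot)\big)\le e_k .
$$
For $s=0$ this holds by taking no channels.

Now put $u_a=s+a(T-s)/p$. By (D3), the transition operators preserve bounded Lipschitz functions, uniformly in time. We may therefore replace the conditional laws of $X_{u_p},\dots,X_{u_1}$ by transition densities, one at a time. This shows that the law of $(X_{u_a})_{a\le p}$ given $X|_{[0,s]}$ is within $C_pe_k$, in expected distance, of the corresponding law for the diffusion. Kantorovich duality provides $w$ satisfying (a) and (b) of Definition \ref{close}, with
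$$\mE\big[1\wedge\max_a|X_{u_a}-w_{u_a}|\big]\le C_pe_k.$$
By tightness and (D2), the oscillations of both processes between consecutive $u_a$ are small in probability for large $p$, uniformly in $k$ and $s$. Let $k\to\infty$ and then $p\to\infty$.
\end{proof}

\section{Examples}\label{exam}

\subsection{An example on the whole time axis}
The system of \cite[Section 6]{q} is
\begin{equation}\label{ex}
\dif X^\e_t=\sin(Z^\e_t)\dif t+\sigma_1\dif V_t,\qquad\dif Z^\e_t=-\frac1\e Z^\e_t\dif t+\frac{\sigma_2}{\sqrt\e}\dif W_t,
\end{equation}
with constants $\sigma_1,\sigma_2>0$. By symmetry, $X^0=x_0+\sigma_1V$. Let $\sd_t$ denote the distance $\sd$ between the images of two measures under $x\mapsto x/\sqrt t$.

\begin{theorem}\label{example}
For the system \eqref{ex} and $\e\in(0,1]$ the following hold.

{\rm(i)} For every $t>0$ and every monotone sensor on $[0,t]$, $\mE\,\sd_t(\pi^\e_t,\pi^0_t)\le C\e^{1/21}$, with $C$ independent of $t$.

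{\rm(ii)} For the sensor of \cite{q}, that is, $h=\arctan$ and $\lambda$ constant,
$$\sup_{t\ge0}\mE\|\pi^\e_t-\pi^0_t\|\le C\e^{1/147}.$$
\end{theorem}

\begin{proof}
{\bf Step 1.} We prove (i). Put $\Xi_t=\int_0^t\sin Z^\e_u\,\dif u$. The function $\Gamma(z)=\int_0^\infty\mE\sin Z^{x,z}_u\,\dif u$ satisfies $|\Gamma'|\le1$ and $-z\Gamma'+\frac12\sigma_2^2\Gamma''=-\sin z$. Hence
$$\Xi_u-\Xi_s=\e\big(\Gamma(Z^\e_s)-\Gamma(Z^\e_u)\big)+\sqrt\e\,\sigma_2\int_s^u\Gamma'(Z^\e_v)\dif W_v .$$
The supremum of $|Z^\e|^2$ over an interval of length $\e$ has bounded mean. It follows that for all $s,v\ge0$,
\begin{equation}\label{xi}
\mE\sup_{s\le u\le s+v}|\Xi_u-\Xi_s|^2\le C\e v .
\end{equation}
(For $v\le\e$, use $|\sin|\le1$ instead.)

Fix $t$, put $R=\sqrt t$, and replace every process by its rescaling, such as $R^{-1}X^\e_{tu}$ for $u\in[0,1]$. This preserves \eqref{xi} and the class of monotone sensors. Take $w_u=X^\e_s+\sigma_1(V_u-V_s)$ for $u\ge s$ in Definition \ref{close}. By \eqref{xi}, the rescaled signal is $C\e^{1/3}$-close to $\sigma_1V$ on $[0,1]$. The constant in Theorem \ref{abstract} does not depend on the initial point. So, with $\kappa=\e^{1/21}$, the rescaled filters satisfy
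\begin{equation}\label{kap}
\sup_{u\le1}\mE\,\sd(\pi^\e_u,\pi^0_u)\le C\kappa .
\end{equation}
This proves (i). We keep the rescaling for the proof of (ii). The jumps then carry no information, and $h$ becomes $h_R(x)=R\arctan(Rx)$.

{\bf Step 2.} We show that the last observations have an almost known drift.

Let $\theta\in(0,1/4]$, $s=1-\theta$ and $\alpha=\theta^{1/4}$. Let $\mathscr Y_s$ be the $\sigma$-algebra of the observations up to $s$. Let $\mu^\e$ be the law of $X^\e|_{[s,1]}$ given $\mathscr Y_s$. Let $\mu^0$ be the law on $[s,1]$ of the averaged signal started from $\pi^0_s$. We claim that for some $\mathscr Y_s$-measurable number $c$, the function $\chi(w)=1\wedge\|h_R(w)-c\|_{L^2[s,1]}$ satisfies
\begin{equation}\label{chi}
\mE\mu^\e(\chi)+\mE\mu^0(\chi)\le C(\theta^{1/12}+\kappa/\alpha).
\end{equation}

If $R\le1/\alpha$, take $c=0$; then $\chi\le2\alpha$. Otherwise let $\varsigma$ be the sign of $\bar B_s-\bar B_{s-1/R}$, and take $c=\varsigma\pi R/2$. The variable $X^\e_s$ has a bounded density, since it has an independent Gaussian summand. Using \eqref{xi}, we see that outside an event of probability $CR^{-1/3}$, we have $|X^\e_s|>3R^{-1/3}$ and $X^\e$ moves by at most $R^{-1/3}$ on $[s-1/R,s]$. In that case the drift contributes at least $\pi/4$ to $\bar B_s-\bar B_{s-1/R}$, with the sign of $X^\e_s$. The noise has variance $1/R$. Hence
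$$\mP(\varsigma X^\e_s<3\alpha)\le C\alpha+CR^{-1/3}\le C\theta^{1/12}.$$
By \eqref{kap}, it follows that $\mE\pi^0_s(\{x:\varsigma x<2\alpha\})\le C(\theta^{1/12}+\kappa/\alpha)$.

Under either $\mu^\e$ or $\mu^0$, the expected probability that the path moves by more than $\alpha$ is at most $C\theta/\alpha^2=C\theta^{1/2}$. If $\varsigma w\ge\alpha$ on $[s,1]$, then $|h_R(w)-c|\le1/\alpha$, so $\chi(w)\le\alpha$. This proves \eqref{chi}.

{\bf Step 3.} We pass to total variation.

Let $P^w$ and $P^c$ be the laws of the increments on $[s,1]$ of a Brownian motion with drift $h_R(w)$ and $c$, respectively. Pinsker's inequality gives $\|P^w-P^c\|\le\chi(w)$. For $\bullet\in\{\e,0\}$, the filter $\pi^\bullet_1$ is the terminal marginal of $\mu^\bullet$ reweighted by $\Lambda(w)=\dif P^w/\dif P^c$. So it differs from the terminal marginal $\mu^\bullet_1$ by at most $\int|\Lambda-1|\dif\mu^\bullet$ in total variation. Under $P^c$ this has mean at most $2\mu^\bullet(\chi)$. The true conditional law of the increments is $\int P^w\mu^\e(\dif w)$, which is within $\mu^\e(\chi)$ of $P^c$. Thus
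$$\mE\|\pi^\bullet_1-\mu^\bullet_1\|\le2\mE\mu^\bullet(\chi)+\mE\mu^\e(\chi).$$

Finally, $\mu^0_1$ and $\mu^\e_1$ are the convolutions of $\pi^0_s$ and of $\sL(X^\e_s+\Xi_1-\Xi_s|\mathscr Y_s)$ with the law of $\sigma_1\sqrt\theta\,\cN$. This convolution turns an indicator into a function with Lipschitz constant $C\theta^{-1/2}$. So \eqref{xi} and \eqref{kap} give $\mE\|\mu^\e_1-\mu^0_1\|\le C\kappa\theta^{-1/2}$. Altogether,
$$\mE\|\pi^\e_1-\pi^0_1\|\le C(\theta^{1/12}+\kappa\theta^{-1/2}).$$
For small $\e$, choose $\theta=\kappa^{12/7}$. The bound becomes $C\kappa^{1/7}=C\e^{1/147}$, uniformly in $R$.
\end{proof}

\subsection{Counterexamples}
Here $T=1$ and all signals start from $0$. Unless stated otherwise,
$$\dif Z_t=-\e^{-1}Z_t\dif t+\sqrt{2/\e}\,\dif W_t .$$
Put $\sigma_*(x,z)=(1+\frac12(x^+\wedge1)\sin z)^{1/2}$. The average of $\sigma_*^2$ equals $1$. When $h$ depends on $z$, the filter $\pi^0$ uses its average $\bar h$, as in \cite{q}.

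\begin{proposition}\label{three}
In each of the following cases, with $\lambda$ constant, $\liminf_{A\to\infty}\mE\,\sd(\pi^\e_1,\pi^0_1)$ is bounded below by a positive constant independent of $\e$.
\begin{itemize}
\item[(a)] $\dif X=\sigma_*(X,Z)\dif V$ and $h=A\arctan|x|$.
\item[(b)] $\dif X^1=\sigma_*(X^2,Z)\dif V^1$, $\dif X^2=\dif V^2$ and $h=A\arctan x^1$.
\item[(c)] $\dif X=\dif V$, $\dif Z=-\e^{-1}Z\dif t+\e^{-1/2}(2+\tanh X)\dif W$ and $h=A\arctan z$.
\end{itemize}
\end{proposition}

\begin{proof}
As $A\to\infty$, the process $\bar B/A$ converges to the time integral of $h/A$. By (iii) of Section \ref{pre}, the optimal filter therefore learns every function of the path $|X|$, $X^1$ or $Z$, respectively. In particular it learns the derivative of the quadratic variation of that path at time $1$.

In (a) this derivative differs from $1$ exactly when $X_1>0$, almost surely. So $\pi^\e_1$ tends to the unit mass at $X_1$. But $\pi^0_1$ is symmetric, so its distance from this unit mass is at least $(|X_1|\wedge1)/2$. The mean of this quantity is bounded below, because $\mE X_1^2\ge1/2$ and $\mE X_1^4\le C$.

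In (b) the optimal filter learns the sign of $X^2_1$, while the second marginal of $\pi^0_1$ is standard normal. In (c) it learns $X_1$, while $\bar h=0$ and $\pi^0_1$ is standard normal.
\end{proof}

Our last example has a slow jump. Let $N$ be an independent Poisson process of rate one, and consider
\begin{equation}\label{jsys}
\dif X_t=\sigma_1(Z_t)\dif V_t+J\dif N_t,\qquad X^0=\bar\sigma V+JN,\qquad\bar\sigma^2=\mE\sigma_1^2(\cN).
\end{equation}
Here $\sigma_1$ is Lipschitz, $0<\inf\sigma_1\le\sigma_1\le1$, and $\sigma_1=1$ on some interval $(-a,a)$. These conditions allow $\bar\sigma$ to be arbitrarily small. The system \eqref{jsys} satisfies Assumptions 1--3 of \cite{q}, and $\pi^0$ is now built from the law of this $X^0$.

\begin{proposition}\label{jumps}
If $\bar\sigma$ is small enough and $J$ is large enough, there is $c>0$ with the following property. For every $\e$, some discrete monotone sensor has $\mE\,\sd(\pi^\e_1,\pi^0_1)\ge c$.
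\end{proposition}

\begin{proof}
Let $\phi$ be an independent Brownian path, known to the observer. At the grid times $j/K$, $1\le j\le K$, observe
$$y_j(X_{j/K}),\qquad y_j(x)=1_{\{x>\phi_{j/K}-1\}}+1_{\{x>\phi_{j/K}\}}.$$
This is the limit as $A\to\infty$ of the monotone channels $g_j(x,y)\propto\exp(-A(y-y_j(x))^2)$ on $\{0,1,2\}$. Both filters converge in that limit, since every output sequence has positive probability in both models. It thus suffices to bound from below the error for the noiseless outputs, averaged over $\phi$. We fix $\e$ and let $K\to\infty$.

{\bf Step 1.} We study the last crossing of $\phi$.

Set
$$H=\int\sigma_1(Z)\dif V-\phi,\qquad H'=\int\sigma_1(Z)^{-1}\dif V+\phi.$$
Given $Z$, these are independent Gaussian martingales, and the clock of $H$ has rate in $[1,2]$. Let $\ell$ be the last zero of $H$ in $[0,1]$. By the arcsine law, its density given $Z$ is at least $1/\pi$. Each $Z_t$ is centred Gaussian with variance at most one. So the event $E_0=\{N_1=0,\ H_1>0,\ |Z_\ell|<a\}$ has probability at least
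$$2p:=\mP(|\cN|<a)/(2\pi e).$$
Choose $J\ge20$, independent of $\e$, so large that $\mP(\cN\le-J/4)\le p/4$ and that
$$E_1=E_0\cap\{\sup|\phi|\le J/10,\ \sup|X|\le J/10\}$$
has probability at least $p$.

On $E_0$, for small $u$, we have $\phi_{\ell+u}-\phi_\ell=\frac12(H'_{\ell+u}-H'_\ell-H_{\ell+u})$. Given $Z$, $\ell$ and $H_1>0$, the process $H_{\ell+\cdot}$ is a time-changed Brownian meander. The law of the meander is equivalent to that of a three-dimensional Bessel process $\mathcal R$ \cite{imh}. Hence, near $u=0$, the process $\phi_{\ell+u}-\phi_\ell$ has the almost sure properties of $(\tilde B_u-\mathcal R_u)/\sqrt2$, where $\tilde B$ is an independent Brownian motion. Brownian scaling is ergodic. So, almost surely on $E_0$, the set of integers $k$ with
$$\phi_{\ell+4^{-k}}-\phi_\ell\ge2^{1-k}$$
has density $q=\mP(\tilde B_1-\mathcal R_1\ge2\sqrt2)>0$. We require $\bar\sigma^2\le q/144$.

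{\bf Step 2.} We pass to the grid.

Let $\ell_K$ be the last grid time with $H\le0$. Given $Z$ and $\ell$, the process $H$ before $\ell$ is a time-changed Brownian bridge. On $[\ell-K^{-3/4},\ell]$, reversed and rescaled, it converges to a Brownian motion, while the relative mesh of the grid tends to zero. So on $E_1$, outside an event of probability $o(1)$, we have $0\le\ell-\ell_K\le K^{-3/4}$. Moreover, the output is then $1$ at time $\ell_K$ and $2$ at all later grid times.

Let $u_k$ be the first grid time after $\ell+4^{-k}$, and consider those $k$ with $4^k\le\sqrt K$. The path $\phi$ is H\"older continuous of order $2/5$, and $K^{-3/10}=o(K^{-1/4})$. So by Step 1, outside a further event of probability $o(1)$, there is a set $\mathcal K$ of at least $(q/6)\log K$ indices for which
$$u_k\le1,\qquad u_k-\ell_K\le2\cdot4^{-k},\qquad\phi_{u_k}-\phi_{\ell_K}\ge2^{-k}.$$

{\bf Step 3.} We compute the homogenized filter for such data.

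Freeze $\phi$, $\ell_K$, $\mathcal K$ and the $u_k$. Let $P_x$ be the law of $X^0$ started at time $\ell_K$ from $x\in(\phi_{\ell_K}-1,\phi_{\ell_K}]$. Let $O$ be the event that $X^0$ exceeds $\phi$ at all later grid times. Then $\pi^0_1$ is a mixture of the laws of $X^0_1$ under $P_x(\cdot|O)$.

If there is no jump, $O$ forces
$$\sum_{k\in\mathcal K}2^k(V_{u_k}-V_{\ell_K})\ge|\mathcal K|/\bar\sigma .$$
The left side has variance at most $2\sum_{k,k'\in\mathcal K}2^{-|k-k'|}\le6|\mathcal K|$. Therefore
$$P_x(O,\text{ no jump})\le\exp\big(-|\mathcal K|/(12\bar\sigma^2)\big)\le K^{-2}.$$
On the other hand, $O$ occurs if there is a jump in the first grid step and $\bar\sigma(V-V_{\ell_K})$ stays above $-J/2$. So $P_x(O)\ge1/(4K)$, and $P_x(\text{no jump}\,|\,O)\le4/K$.

Given a path of $N$ with at least one jump, $O$ is an increasing event in the independent increments of $V$. By Harris's inequality, conditioning on $O$ does not increase the probability of $\{X^0_1\le J/2\}$. Since $x+J/2\ge J/4$, this probability is at most $\mP(\cN\le-J/4)\le p/4$. For large $K$ we conclude that
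\begin{equation}\label{wrong}
\pi^0_1((-\infty,J/2])\le p/2 .
\end{equation}

Let $\mathcal O$ be the event \eqref{wrong}, which is determined by $\phi$ and the outputs. We have shown that $\mP(\mathcal O\cap E_1)\ge p-o(1)$. The function $\psi(x)=(J/2-x)^+\wedge1$ satisfies $\psi(X_1)=1$ on $E_1$. Hence
$$\mE\,\sd(\pi^\e_1,\pi^0_1)\ge\mE\big[1_{\mathcal O}\big(\psi(X_1)-\pi^0_1\psi\big)\big]\ge p/2-o(1),$$
and we may take $c=p/4$.
\end{proof}

\section{Conclusions}\label{con}

Under Assumptions 1 and 2, a continuous scalar slow signal can be filtered with its averaged model, with one error bound for all monotone sensors of the slow variable. Jumps in the fast component and in the observation are allowed, whereas jumps in the slow component can destroy this uniformity. For the example \eqref{ex} with the sensor $\arctan$, the uniform bound gives convergence in expected total variation over the whole time axis.

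Three questions remain. We do not know the optimal exponent in Theorem \ref{slowfast}. The sensors in Proposition \ref{jumps} depend on time, and we do not know whether slow jumps can be allowed for time-independent monotone sensors. Finally, Theorem \ref{example}(ii) uses the decay of $\pi/2-|\arctan x|$, and it would be interesting to know whether it holds for every monotone sensor.

\end{document}
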